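# Self-Calibration in Compressive Light-Sheet Microscopy: A Sharp Generic Threshold and a Spectral Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive sensing light-sheet microscopy (CS-LSM) adds $R$ masked slices in each camera exposure and reuses the same masks in every exposure. We study when this reuse can replace mask calibration. Suppose that $N$ noiseless exposures of $p$ pixels are recorded, the masks are entirely unknown, and the slices follow a known $K$-parameter model whose tangent spaces are in general position with respect to the pixels. For almost all masks and slices, and as $R,K\to\infty$, joint recovery has the sharp threshold $R/N+RK/p=1$. Below it, a linear model determines masks and slices up to one constant $R\times R$ matrix. An analytic nonlinear model determines them up to order and symmetries of the model, provided that it spans the image space, has $K\gg R$, and can calibrate a single mask on about $p/R$ pixels from $o(R)$ images. This covers off-grid nuclei with a Lorentzian profile, sampled at generic pixel positions. For generic band-limited slices and generic masks on a square grid, a polynomial-time spectral algorithm succeeds in the same limit when $\sqrt{R/N}+\sqrt{RK/p}<1$, which reaches at least half of the largest possible compression ratio. We also bound its mask error under noise for Gaussian slices, well-conditioned masks, and $N\gtrsim R\log^4p$.

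## 1. Introduction

Imaging a beating heart at cellular resolution requires more slices per second than a camera can read out. CS-LSM relieves this bottleneck by modulating $R$ consecutive slices with different masks and adding them in one exposure. Jia, Gong, Zhang, Chai, Ding, and Lou [1] reconstruct zebrafish hearts from such data by a plug-and-play method, and prove subsequential convergence of their algorithm for weakly convex regularizers.

Their reconstruction treats the masks as known. They point out that misalignment, imperfect modulation, and calibration errors can alter the effective masks of a real instrument, and that their real data have no ground truth against which to check the result. The recovery theory of snapshot compressive imaging also assumes known masks [2, 3], while mask uncertainty has been treated empirically [4]. This leaves a basic question: do the measurements determine the specimen when the masks are unknown?

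The acquisition model of [1] suggests that they might, because the same masks are used in every shot. With $N$ shots of $p$ pixels there are $Np$ measurements. The unknowns are $Rp$ mask values and, for slices with $K$ parameters each, $NRK$ image parameters. Measurements outnumber unknowns when

$$
\frac RN+\frac{RK}{p}<1. \tag{1.1}
$$

The second term is present even with known masks, and the first is the cost of calibration. This count does not imply uniqueness. A different $R\times R$ matrix can be inserted between slices and masks at every pixel without changing the data, and the image model, which is the same for all slices, must rule this out.

Earlier results cover special cases. For $R=1$ the problem is blind gain calibration. Li, Lee, and Bresler [5] proved that the count is sharp there for a generic subspace model, and Ling and Strohmer [6] gave efficient algorithms. Blind demixing results such as [7, 8] allow several sources, but restrict both factors to low-dimensional subspaces and give each source its own random subspace. For one-dimensional band-limited slices, a Fourier transform turns our problem into blind identification of a multi-input convolutive channel [9, 10, 11], where minimal polynomial bases essentially give (1.1). That theory relies on polynomials in one variable. A two-dimensional version with one input appears in [12].

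We prove that (1.1) is the threshold for a general class of linear and nonlinear models. The main step bounds the number of ways in which slices can be mixed pixel by pixel, using a robust form of Kneser's theorem for linear codes [13]. We then pass from local to global uniqueness by comparing tangent spaces and deleting one pixel, an idea adapted from rigidity theory [14, 15].

We make three contributions.

- We establish the threshold (1.1) for noiseless data and almost all masks and slices (Theorem 3.9 and Corollary 3.10). It holds for every linear model in general position, and for nonlinear models that also satisfy Assumption 3.5. The finite-size bounds are explicit, and they are asymptotically sharp in the regime stated in the abstract.
- We analyze a polynomial-time algorithm for two-dimensional band-limited slices that needs no initial guess for the masks. For generic masks and slices it asymptotically reaches at least half of the largest possible compression ratio (Corollary 4.2). For Gaussian slices and logarithmically more shots, we prove a noise bound that also covers random binary masks (Theorem 4.3).
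- We verify the nonlinear assumptions for Lorentzian nuclei with unknown brightness and position, sampled at generic pixel positions. Only the order and scale of the masks then remain undetermined (Proposition 5.1).

Section 2 presents the model and the algorithm. Section 3 proves the threshold, and Section 4 analyzes the algorithm. Section 5 gives examples, and Section 6 lists open questions.

## 2. Proposed Approach

We first state the forward model, then describe the slice models and their unavoidable ambiguities, and finally give the calibration algorithm.

### 2.1. Forward model and notation

Vectors in $\mathbb R^p$ are multiplied and divided entrywise. A *constant vector* is a multiple of the all-ones vector $\mathbf 1$. Let $R\ge2$, let $\phi_1,\dots,\phi_R\in\mathbb R^p$ be the masks, and let $v_{jr}\in\mathbb R^p$ be the $r$th slice of shot $j$. As in [1], the camera records

$$
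b_j=\sum_{r=1}^R\phi_rv_{jr}+\eta_j,\qquad j=1,\dots,N. \tag{2.1}
$$

The shots may come from several volumes. The noise $\eta_j$ is zero except in Theorem 4.3.

At pixel $i$, collect the slice values in the $N\times R$ matrix $V(i)=(v_{jr}(i))$, the mask values in $\phi(i)\in\mathbb R^R$, and the data in $b(i)\in\mathbb R^N$. Then (2.1) reads $b(i)=V(i)\phi(i)$. We also write $\Phi h=\sum_r\phi_rh_r$ for an $R$-tuple of images $h$.

### 2.2. Slice models

A *slice model* is a real-analytic map $F:\Theta\to\mathbb R^p$ on a connected open cone $\Theta\subset\mathbb R^K$, with $2\le K<p$ and $F(t\theta)=tF(\theta)$ for $t>0$. Homogeneity says that overall brightness is one of the parameters. The tangent space is $T_\theta=\operatorname{range}dF(\theta)$, and it contains $F(\theta)$ by Euler's identity. The model is *linear* if $\Theta=\mathbb R^K$ and $F$ is linear and injective.

We take $v_{jr}=F(\theta_{jr})$ and abbreviate $T_{jr}=T_{\theta_{jr}}$. The unknown and the data map are

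$$
\xi=\big((\phi_r),(\theta_{jr})\big),\qquad \Psi(\xi)=(b_1,\dots,b_N).
$$

Some ambiguities persist for every $N$. In a linear model, any invertible $R\times R$ matrix $G$ gives a second solution

$$
V'(i)=V(i)G,\qquad \phi'(i)=G^{-1}\phi(i)\qquad\text{for all } i. \tag{2.2}
$$

For a general model, call a vector $a$ without zero entries a *symmetry* if $aF(\theta)=F(\sigma(\theta))$ on a nonempty open subset of $\Theta$, for some analytic map $\sigma$. Positive constant vectors are symmetries. A permutation $\pi$ and symmetries $a_r$ give the ambiguity

$$
v'_{jr}=a_rv_{j\pi(r)},\qquad \phi'_r=\phi_{\pi(r)}/a_r. \tag{2.3}
$$

The word *generic* means outside a set of Lebesgue measure zero. Generic statements hold almost surely under any joint law with a density. This allows binary masks with continuous calibration errors, and slices that are strongly correlated along the axis. We often use that an analytic matrix function on a connected domain has maximal rank on an open set of full measure.

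### 2.3. Spectral calibration for band-limited slices

Let the pixels form a periodic $n\times n$ grid, so that $p=n^2$. For $2w+1\le n$, let $\mathcal B_w$ be the space of real images with frequencies in $\{-w,\dots,w\}^2$. It has dimension $d_w=(2w+1)^2$ and orthogonal projector $\Pi_w$. Suppose that the slices lie in $\mathcal B_q$ with $q\ge1$, so that $K=d_q$.

Multiplying a measurement by an image in $\mathcal B_{w-q}$ produces an element of $\Phi(\mathcal B_w^R)$. With enough shots, these products span that space. The masks are then found as the vectors that stay in it under multiplication by $\mathcal B_w$. This is a two-dimensional form of the row-span intersection method of van der Veen, Talwar, and Paulraj [10].

**Algorithm 1** (spectral self-calibration).

*Input:* $b_1,\dots,b_N$, the integers $R$ and $q$, and a cutoff $w\ge q$.

1. Form the map $\mathcal B_{w-q}^N\to\mathbb R^p$, $y\mapsto\sum_jy_jb_j$. Let $\widehat P$ be the projector onto its $Rd_w$ leading left singular vectors.
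2. Form the entrywise matrix product $H=(p/d_w)\,\widehat P\circ\Pi_w$. Let $\widehat\phi_1,\dots,\widehat\phi_R$ be its $R$ leading eigenvectors.
3. With these masks, fit slices in $\mathcal B_q$ to each $b_j$ by least squares.

*Output:* the estimated masks and slices.

## 3. Identifiability Analysis

We first study pixelwise mixing on one group of pixels (Propositions 3.4 and 3.6). This gives local uniqueness (Corollary 3.7), from which we deduce global uniqueness (Theorem 3.9).

A $K$-dimensional subspace of $\mathbb R^d$ is in *general position* if its restriction to any $K$ coordinates is bijective. In coding theory such spaces are called maximum distance separable. For subspaces $A,B\subset\mathbb R^d$, write

$$
AB=\operatorname{span}\{ab:a\in A,\ b\in B\},\qquad (B:A)=\{x\in\mathbb R^d:xA\subset B\}.
$$

**Assumption 3.1.** For some $\theta$, and hence for generic $\theta$, the space $T_\theta$ has dimension $K$ and is in general position.

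**Lemma 3.2.** *Let $T,T'\subset\mathbb R^d$ be in general position and have dimension $K$, where $1\le K<d$. If $a\ne0$ and $aT\subset T'$, then $a$ has no zero entry and $aT=T'$. Moreover, $(T:T)$ consists of the constant vectors.*

*Proof.* Suppose that the support of $a$ has size $s$ with $0<s<d$. Then $\dim aT=\min(K,s)$. The vectors of $T'$ that vanish outside this support form a space of dimension $\max(0,s-d+K)$, which is smaller. This contradiction proves the first claim. For the second, apply the first to $a-a(1)\mathbf 1$. ∎

We use two facts from Mirandola and Zémor [13, Lemma 2.7 and Theorem 3.3], which hold over any field. Call $C\subset\mathbb R^d$ *indecomposable* if $(C:C)$ consists of the constant vectors. First, every subspace with full support is the direct sum of its restrictions to the blocks of a partition, with each restriction indecomposable. Second, Kneser's inequality

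$$
\dim AB\ge\dim A+\dim B-1 \tag{3.1}
$$

holds for nonzero $A,B$ whenever $AB$ is indecomposable. The next lemma is a version for subspaces that need not be in general position themselves, with a loss proportional to their codimension in one that is.

**Lemma 3.3.** *Let $U\subset\mathbb R^d$ be in general position and have dimension $K$. Let $E\supset U$ have dimension $K+c<d$, and let $U'\ne0$ have codimension $e$ in $U$. Then*

$$
\dim(E:U')\le c+2e+1.
$$

*Proof.* Let $Z$ be the set of coordinates on which $U'$ vanishes. General position gives $|Z|<K$. Let $A$ consist of the elements of $(E:U')$ that vanish on $Z$, so that $\dim(E:U')=|Z|+\dim A$. The indicator of $Z^c$ belongs to $A$. Hence $C=AU'$ satisfies $U'\subset C\subset E$ and has support $Z^c$.

Split $Z^c$ into blocks $S_l$ so that $C$ is the direct sum of indecomposable restrictions. Put $f_l=\dim C|_{S_l}$ and $u_l=\dim U'|_{S_l}\ge1$. Applying (3.1) on each block gives

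$$
\dim(E:U')\le|Z|+\sum_l(f_l-u_l+1). \tag{3.2}
$$

A singleton block contributes $1$ to this sum and puts a coordinate vector in $E$. Adding $s$ coordinate vectors to $U$ gives dimension $\min(d,K+s)$, so there are at most $c$ singleton blocks. On every other block, indecomposability gives $u_l\le f_l\le|S_l|-1$.

Build a set $Y$ by starting from $Z$ and adding the coordinates of the nonsingleton blocks, one block after another. Stop when $|Y|=K$ or these blocks are exhausted. Since $U|_Y=\mathbb R^Y$, we have $\dim U'|_Y\ge|Y|-e$, and therefore

$$
|Z|+\sum_l\big(|Y\cap S_l|-\dim U'|_{Y\cap S_l}\big)\le e. \tag{3.3}
$$

Suppose that $Y$ contains every nonsingleton block. Each such block contributes at most $|S_l|-u_l$ to (3.2), so (3.3) gives $\dim(E:U')\le e+c$.

Otherwise $|Y|=K$. Each block contained in $Y$ contributes at least $1$ to (3.3), so at most $e-|Z|+1$ blocks meet $Y$. Their numbers $u_l$ add up to at least $K-e$. Hence

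$$
\sum_l(u_l-1)\ge K-2e+|Z|-1.
$$

Substituting this and $\sum_lf_l\le K+c$ into (3.2) proves the lemma. ∎

The following proposition is the core of the analysis.

**Proposition 3.4.** *Let $U\subset\mathbb R^d$ be in general position and have dimension $K\ge2$. Let $R\ge1$, and suppose that*

$$
N(d-K)\ge R(d-1),\qquad N\ge R+\sqrt R+2. \tag{3.4}
$$

*For generic $v=(v_{js})\in U^{N\times R}$, all solutions $a_1,\dots,a_R\in\mathbb R^d$ of*

$$
\sum_{s=1}^Ra_sv_{js}\in U,\qquad j=1,\dots,N,
$$

*are constant vectors.*

*Proof.* The least $d$ satisfying the first inequality in (3.4) exceeds $K$. It suffices to prove the claim after restriction to every coordinate set of that size. We may therefore assume that $d$ is minimal, which gives

$$
d-1-K<\frac{R(K-1)}{N-R}<(N-R)K. \tag{3.5}
$$

Define $L_v:(\mathbb R^d)^R\to(\mathbb R^d/U)^N$ by $L_va=(\sum_sa_sv_{js})_j$. Its kernel contains the $R$-dimensional space of tuples of constant vectors. Suppose that the generic kernel is larger.

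On a small open set where $L_v$ has maximal rank, choose an analytic solution $a(v)$ that is never a tuple of constant vectors. After shrinking this set, the space

$$
E(v)=U+\sum_sa_s(v)U
$$

has constant dimension $K+c$. Lemma 3.2 gives $c\ge1$. Fix $v$ in this set and write $a=a(v)$ and $E=E(v)$. We will bound the space of derivatives of $a(v)$ from below and from above.

Let $\dot a$ be the derivative in a direction $\tau\in U^{N\times R}$. Differentiating $L_va(v)=0$ gives $L_v\dot a=-L_\tau a$. As $\tau$ varies, the right-hand side fills $(E/U)^N$. Thus the space $\mathcal D$ of all derivatives satisfies

$$
\dim L_v\mathcal D=Nc. \tag{3.6}
$$

If $K+c=d$, then (3.4) gives $\operatorname{rank}L_v\ge Rd-R$, contrary to our supposition. Hence $K+c<d$.

For the upper bound, consider the map $U^R\to\mathbb R^d/U$ given by $u\mapsto\sum_sa_s(v)u_s$. It has constant rank $c$ as $v$ varies. Every element $u$ of its kernel $\mathcal N$ at the fixed point therefore extends to an analytic family of kernel elements. Differentiating along this family shows that $\sum_s\dot a_su_s\in E$. Thus $\mathcal D$ lies in

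$$
\mathcal W=\Big\{x\in(\mathbb R^d)^R:\ \sum_sx_su_s\in E\ \text{ for all }u\in\mathcal N\Big\}.
$$

This space also contains the tuples of constant vectors, which $L_v$ annihilates. By (3.6), $Nc\le\dim\mathcal W-R$.

Let

$$
U_s=\{u_s:u\in\mathcal N,\ u_1=\dots=u_{s-1}=0\},
$$

and let $e_s$ be the codimension of $U_s$ in $U$. Since $\sum_s\dim U_s=\dim\mathcal N=RK-c$, we have $\sum_se_s=c$. If $x\in\mathcal W$ and $x_{s+1}=\dots=x_R=0$, then $x_sU_s\subset E$. Filtering $\mathcal W$ by these vanishing conditions gives

$$
Nc\le\sum_{s=1}^R\big(\dim(E:U_s)-1\big). \tag{3.7}
$$

If $e_s<K$, Lemma 3.3 bounds the $s$th term by $c+2e_s$. If $e_s=K$, then $c\ge K$, and (3.5) shows that the term equals $d-1<c+(N-R)K$. Since $N-R\ge3$, every term is at most $c+(N-R)e_s$, with strict inequality when $e_s>0$. At least one $e_s$ is positive, so (3.7) yields

$$
Nc<Rc+(N-R)c=Nc,
$$

a contradiction. ∎

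For the rest of this section, put $g=\lfloor(p-1)/R\rfloor$. When $g>K$, define

$$
N_0=\left\lceil\max\left\{\frac{R(g-1)}{g-K},\ R+\sqrt R+2\right\}\right\rceil. \tag{3.8}
$$

For nonlinear models we require the linearized problem with a single mask to be solvable.

**Assumption 3.5.** The images $F(\theta)$ span $\mathbb R^p$, and $g\ge K+R$. Moreover, there is an integer $k$ with the following property. For every set $I$ of $g$ pixels and generic $\theta_1,\dots,\theta_k$, only constant vectors $a\in\mathbb R^I$ satisfy

$$
aF(\theta_j)|_I\in T_{\theta_j}|_I,\qquad j=1,\dots,k.
$$

**Proposition 3.6.** *Suppose that Assumptions 3.1 and 3.5 hold and $N\ge N_0+k+1$. Fix $r$ and a set $I$ of $g$ pixels. For generic slices, every solution on $I$ of*

$$
\sum_sa_sv_{js}\in T_{jr},\qquad j=1,\dots,N, \tag{3.9}
$$

*has $a_r$ constant and $a_s=0$ for $s\ne r$.*

*Proof.* Take $r=1$ and restrict all vectors to $I$. The tuple $(\mathbf 1,0,\dots,0)$ is always a solution. It therefore suffices to find one choice of slices, with $K$-dimensional tangent spaces $T_{j1}$, for which the only solution with $\sum_sa_s$ of mean zero is $a=0$.

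In the first $k$ shots, take all $R$ slices of shot $j$ equal to a generic $F(\theta_j)$. Assumption 3.5 forces $\sum_sa_s$ to be constant, hence zero.

Next fix $\theta_*$ such that $U=T_{\theta_*}$ has dimension $K$ and is in general position. In $N_0$ further shots take $\theta_{j1}=\theta_*$ and $\theta_{js}=\theta_*+t\delta_{js}$ for $s\ge2$. Since $\sum_sa_s=0$, their equations become

$$
\sum_{s\ge2}a_s\,\frac{F(\theta_*+t\delta_{js})-F(\theta_*)}{t}\in U.
$$

These equations extend continuously to $t=0$. At $t=0$ and for generic $\delta_{js}$, Proposition 3.4 with $R-1$ slices shows that $a_2,\dots,a_R$ are constant. Then $a_1$ is constant too.

In one more shot take $\theta_{j1}=\theta_*$ and choose $v_{j2},\dots,v_{jR}$ independent modulo $U$. This is possible because the model spans $\mathbb R^I$ and $g\ge K+R$. This shot forces $a_2=\dots=a_R=0$.

The combined system is thus injective on $\{\sum_sa_s=0\}$ at $t=0$. It remains injective for small $t\ne0$, which gives the required slices. ∎

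We now return to the data map. Its derivative at pixel $i$ is $V(i)\dot\phi(i)+\dot V(i)\phi(i)$. Let $\mathfrak g$ be the space of all $R\times R$ matrices for a linear model, and the space of diagonal matrices otherwise. The kernel of $d\Psi$ contains the *trivial variations*

$$
\dot V(i)=V(i)\Gamma,\qquad\dot\phi(i)=-\Gamma\phi(i),\qquad\Gamma\in\mathfrak g. \tag{3.10}
$$

For $N\ge R$, every $V(i)$ generically has rank $R$, because its entries are nonconstant analytic functions of separate variables. The trivial variations then form a space of dimension $\dim\mathfrak g$.

**Corollary 3.7.** *Suppose that Assumption 3.1 holds and $g>K$. Suppose also that either the model is linear and $N\ge N_0$, or Assumption 3.5 holds and $N\ge N_0+k+1$. Restrict the masks and the data to any set of at least $Rg$ pixels. For generic $\xi$, the kernel of the resulting derivative consists of the trivial variations.*

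*Proof.* It suffices to prove this for one choice of masks and generic slices. Choose disjoint pixel sets $I_1,\dots,I_R$ of size $g$, and let $\phi_r$ be the indicator of $I_r$. On $I_r$, a kernel element satisfies

$$
\sum_s\dot\phi_sv_{js}=-\dot v_{jr}\in T_{jr}.
$$

By Proposition 3.4 or 3.6, there is $\Gamma\in\mathfrak g$ with $\dot\phi_s=-\Gamma_{sr}\mathbf 1$ on $I_r$. The vector $\dot v_{jr}-\sum_s\Gamma_{sr}v_{js}$ lies in $T_{jr}$ and vanishes on $I_r$, so it is zero. Finally, the full column rank of $V(i)$ gives $\dot\phi(i)=-\Gamma\phi(i)$ at every retained pixel. ∎

To exclude distant solutions, we use the principle that two preimages of a generic data point give the same tangent space. Connelly [14] uses it for polynomial maps. We prove the analytic version that we need.

**Lemma 3.8.** *Let $\Psi:\mathcal P\to\mathbb R^m$ be analytic on a connected analytic manifold, with maximal rank $D$. For generic $\xi$, every $\xi'$ with $\Psi(\xi')=\Psi(\xi)$ has $\operatorname{rank}d\Psi(\xi')=D$, and there is an analytic map $\sigma$ near $\xi$ with $\sigma(\xi)=\xi'$ and $\Psi\circ\sigma=\Psi$. If $\dim\mathcal P=D$, one may also require every such $\xi'$ to avoid a prescribed null set $\mathcal Z$.*

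*Proof.* Call a subset of $\mathbb R^m$ negligible if its $D$-dimensional Hausdorff measure is zero. By the Sard–Federer theorem [16, 3.4.3], a smooth map sends its points of rank less than $D$ to a negligible set.

Cover the remaining points by countably many open sets on which $\Psi$ is a submersion onto an embedded $D$-dimensional analytic manifold. The common points of two such manifolds at which their germs differ form a negligible set. Indeed, near such a point, some local analytic equation of one manifold does not vanish identically on the other. If $\dim\mathcal P=D$, then $\Psi(\mathcal Z)$ is negligible as well.

The preimage of a negligible set is null, by Fubini's theorem in the submersion charts. For $\xi$ outside these preimages, the image manifolds at $\xi$ and $\xi'$ have the same germ. Let $\sigma$ be $\Psi$ followed by a local right inverse through $\xi'$. ∎

**Theorem 3.9.** *Consider noiseless data and generic masks and slices $\xi$. In (a) and (b), suppose that Assumption 3.1 holds and $g>K$.*

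*(a) If the model is linear and $N\ge N_0$, then every $\xi'$ with the same data has the form (2.2).*

*(b) If Assumption 3.5 holds and $N\ge N_0+k+2$, then every $\xi'$ with the same data has the form (2.3). Those close to $\xi$ differ from it only by $R$ scale factors.*

*(c) For every slice model and every $N$, the solutions near $\xi$ form a manifold of dimension at least*

$$
Np\left(\frac RN+\frac{RK}{p}-1\right).
$$

*Proof.* Part (c) follows from the constant rank theorem, since there are $Rp+NRK$ parameters and $d\Psi$ has rank at most $Np$.

For (a) and (b), note that $p-1\ge Rg$. Corollary 3.7 therefore holds at $\xi$ after deletion of any one pixel. Let $\xi'$ have the same data. By Lemma 3.8, the derivatives $d\Psi(\xi)$ and $d\Psi(\xi')$ have the same range.

Fix a pixel $i$ and a column $z$ of $V'(i)$. Varying one mask value of $\xi'$ produces the data variation that equals $z$ at pixel $i$ and vanishes elsewhere. Some variation $(\dot\phi,\dot V)$ of $\xi$ produces the same data variation. Since the latter vanishes off pixel $i$, Corollary 3.7 gives $\dot V=V\Gamma$ for some $\Gamma\in\mathfrak g$. At pixel $i$ we obtain

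$$
z=V(i)\big(\dot\phi(i)+\Gamma\phi(i)\big).
$$

Thus every column of $V'(i)$ is a combination of the columns of $V(i)$. Equality of the data and the full column rank of $V(i)$ now give matrices $G(i)$ with

$$
V'(i)=V(i)G(i),\qquad G(i)\phi'(i)=\phi(i). \tag{3.11}
$$

Write $G_{sr}\in\mathbb R^p$ for the vector of $(s,r)$ entries, so that $v'_{jr}=\sum_sG_{sr}v_{js}$.

In case (a), Proposition 3.4 with $d=p$ shows that every $G_{sr}$ is constant. The generic vectors $\phi(i)$ span $\mathbb R^R$, so (3.11) shows that $G$ is invertible. This proves (a).

In case (b), the kernel of $d\Psi(\xi')$ has dimension $R$. No mask $\phi'_r$ can vanish, since that would give a kernel of dimension at least $NK>R$. By homogeneity we may normalize all masks of $\xi$ and $\xi'$ to unit length. This does not change the range of $d\Psi$. On the normalized parameter manifold, $\Psi$ is generically an immersion, which proves the local claim.

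Apply Lemma 3.8 on this manifold, including its last assertion. We may then assume that $\xi$ and $\xi'$ both have the following generic properties:

- All slice tangent spaces have dimension $K$ and are in general position.
- At every pixel, the first $N-1$ rows of the slice matrix have rank $R$.
- The data map of the first $N-1$ shots is an immersion, as provided by Corollary 3.7.

The derivation of (3.11) applies to every pair $\zeta,\sigma(\zeta)$ with $\zeta$ near $\xi$. Vary only the last shot of $\zeta$. An immersion is locally injective, so the masks and the first $N-1$ shots of $\sigma(\zeta)$ do not move. These shots determine the matrices $G(i)$, which therefore do not move either. Consequently,

$$
\sum_sG_{sr}F(\theta_{Ns})=F(\theta'_{Nr}) \tag{3.12}
$$

for all $(\theta_{N1},\dots,\theta_{NR})$ in an open set, where $G$ is fixed and $\theta'_{Nr}$ varies analytically.

Differentiating (3.12) gives $G_{sr}T_{\theta_{Ns}}\subset T_{\theta'_{Nr}}$. By Lemma 3.2, each nonzero $G_{sr}$ has no zero entry and gives equality. Suppose that $G_{sr}$ and $G_{s'r}$ are both nonzero for some $s\ne s'$. Then

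$$
T_{\theta_{Ns}}=(G_{s'r}/G_{sr})\,T_{\theta_{Ns'}}
$$

does not depend on $\theta_{Ns}$. Thus $F$ takes values in a fixed $K$-dimensional space on an open set, and by analyticity everywhere. This contradicts Assumption 3.5.

Each column of $G$ therefore has at most one nonzero entry. Since $V'(i)$ has rank $R$, these entries follow a permutation $\pi$. By (3.12), $a_r=G_{\pi(r)r}$ is a symmetry, and (3.11) becomes (2.3). ∎

**Corollary 3.10.** *Let $R,K\to\infty$ with $RK/p\to\alpha\in(0,1)$ and $R/N\to\beta\in(0,\infty)$. Suppose that the models satisfy Assumption 3.1, and either are linear or satisfy Assumption 3.5 with $k=o(R)$ and $R=o(K)$.*

*If $\alpha+\beta<1$, generic noiseless data eventually determine the masks and slices up to (2.2) or (2.3), respectively. If $\alpha+\beta>1$, the solution set has dimension at least $(\alpha+\beta-1-o(1))Np$, which grows faster than $R^2$.*

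*Proof.* We have $K/g\to\alpha$, so $N_0/R\to1/(1-\alpha)$, while $N/R\to1/\beta$. Also, $Np/R^2\sim K/(\alpha\beta)\to\infty$. Both claims follow from Theorem 3.9. ∎

**Remark 3.11.** For linear models, the bounds can meet at finite size. Part (c) shows that uniqueness up to (2.2) requires $N\ge R(p-R)/(p-RK)$. This is the first term of (3.8) with $g$ replaced by $p/R$. For $R=1$ it is the bound of [5]. The remaining matrix $G$ is fixed by knowing the masks at $R$ pixels whose vectors $\phi(i)$ are independent.

**Remark 3.12.** Axial structure, which [1] exploits through a penalty, can lower both terms of (1.1). Suppose that $v_{jr}=\sum_{l=1}^{R'}Z_{rl}u_{jl}$, where $Z$ is a known interpolation matrix of rank $R'\ge2$ and the $u_{jl}$ follow the slice model. The data are then those of the slices $u_{jl}$ with the effective masks $\sum_rZ_{rl}\phi_r$. Theorem 3.9 applies to these unknowns with $R'$ in place of $R$.

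## 4. Recovery Analysis

We now analyze Algorithm 1 in the setting of Section 2.3. Assumption 3.1 is not needed, and the conditions on the masks are deterministic. Write $\chi_\omega(x)=\exp(2\pi\sqrt{-1}\,\omega\cdot x/n)$ and $\mathcal M=\operatorname{span}\{\phi_1,\dots,\phi_R\}$. Real spaces and maps are complexified when characters occur.

For noiseless data, the map in step 1 equals $\Phi\mathcal S$, where

$$
\mathcal S:\mathcal B_{w-q}^N\to\mathcal B_w^R,\qquad \mathcal Sy=\Big(\sum_jy_jv_{jr}\Big)_r .
$$

Expanding $\Pi_w$ in characters shows that the matrix in step 2 satisfies

$$
a^\top(I-H)a=\frac1{d_w}\sum_{\|\omega\|_\infty\le w}\big\|(I-\widehat P)\chi_\omega a\big\|^2. \tag{4.1}
$$

**Theorem 4.1.** *Let $2w+3\le n$, suppose that $\Phi$ is injective on $\mathcal B_{w+1}^R$, and suppose that*

$$
N\ge\left\lceil\lceil\sqrt R\,\rceil\,\frac{2w+1}{2(w-q)+1}\right\rceil^2. \tag{4.2}
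$$

*For generic slices in $\mathcal B_q$ and noiseless data, Algorithm 1 returns the masks and slices up to (2.2). The injectivity condition holds for generic masks if $R(2w+3)^2\le p$.*

*Proof.* We first show that $\mathcal S$ is generically onto. Let $\rho=\lceil\sqrt R\,\rceil$, and write the right-hand side of (4.2) as $\nu^2$, so that $\nu>\rho$. A generic $\rho\times\nu$ polynomial matrix $C(z)$ of degree $2q$ has Sylvester matrices of full rank [17, Sections 4–5]. Since $\nu(2(w-q)+1)\ge\rho(2w+1)$, this means that $C$ maps the $\nu$-tuples of polynomials of degree at most $2(w-q)$ onto the $\rho$-tuples of degree at most $2w$.

The tensor product $C(z_1)\otimes C(z_2)$ is then onto for the corresponding spaces in two variables. Keep $R$ of its rows, append $N-\nu^2$ zero columns, and center the frequencies. This gives complex slices for which $\mathcal S$ is onto. A maximal minor of $\mathcal S$ is therefore a nonzero polynomial, and it is nonzero for generic real slices as well.

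It follows that $\widehat P$ projects onto $\Phi(\mathcal B_w^R)$. By (4.1), the eigenvalues of $H$ are at most $1$. The eigenspace for $1$ consists of the vectors $a$ with $\chi_\omega a\in\Phi(\mathcal B_w^R)$ for all $\|\omega\|_\infty\le w$, and it contains $\mathcal M$.

Conversely, let $a$ be in this eigenspace and write $a=\Phi h$ with $h\in\mathcal B_w^R$. Put $\chi=\chi_{(1,0)}$. If $0\le t<w$ and $\chi^th\in\mathcal B_w^R$, then $\chi^{t+1}h\in\mathcal B_{w+1}^R$ and $\Phi(\chi^{t+1}h)\in\Phi(\mathcal B_w^R)$. Injectivity gives $\chi^{t+1}h\in\mathcal B_w^R$. By induction, $\chi^th\in\mathcal B_w^R$ for $0\le t\le w$, so $h$ has no frequency with positive first coordinate. The other three axis directions show that each $h_r$ is constant. Thus the eigenspace is $\mathcal M$, and step 2 returns a basis of it. Injectivity then makes step 3 exact.

For the last claim, put $d=d_{w+1}$, and let $\operatorname{rk}(S)$ be the dimension of the restriction of $\mathcal B_{w+1}$ to a pixel set $S$. The principal submatrix of $\Pi_{w+1}$ on $S$ has this rank, has eigenvalues in $[0,1]$, and has trace $|S|d/p$. If $Rd\le p$, it follows that

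$$
R\,\big(d-\operatorname{rk}(S)\big)\le p-|S|\qquad\text{for every }S.
$$

By Edmonds' base packing theorem [18], this condition gives $R$ disjoint pixel sets, each of which determines the elements of $\mathcal B_{w+1}$. Their indicators are masks with the required injectivity, so generic masks have it too. ∎

**Corollary 4.2.** *Let $R,K\to\infty$ with $RK/p\to\alpha>0$ and $R/N\to\beta>0$, and take the largest $w$ with $R(2w+3)^2\le p$. If $\sqrt\alpha+\sqrt\beta<1$, then Algorithm 1 eventually recovers generic masks and slices from noiseless data, up to (2.2). In particular, this holds when $\alpha+\beta<1/2$.*

*Proof.* The right-hand side of (4.2) is $(1+o(1))R/(1-\sqrt\alpha)^2$. The last claim follows from $(\sqrt\alpha+\sqrt\beta)^2\le2(\alpha+\beta)$. ∎

For given $N,K,p$, both terms of (1.1) are proportional to $R$. By Theorem 3.9(c), the algorithm thus asymptotically reaches at least half of the compression ratio available to any method.

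**Theorem 4.3.** *Let $w=2q$ and $8q+1\le n$. Suppose that*

$$
s_-\|h\|\le\|\Phi h\|\le s_+\|h\|\qquad\text{for all }h\in\mathcal B_{4q}^R, \tag{4.3}
$$

*where $s_->0$. Let the slices be independent centered Gaussian images with covariance $(p/K)\Pi_q$. There is an absolute constant $C$ such that, if $N\ge CR\log^4p$, the following holds with probability at least $1-1/p$. For every $\varepsilon\ge0$ and every noise with $\sum_j\eta_j(i)^2\le\varepsilon^2N$ at each pixel, each unit vector $a$ in the span of the estimated masks satisfies*

$$
\operatorname{dist}(a,\mathcal M)\le80\,K\,\frac{s_+}{s_-^2}\,\varepsilon .
$$

*Proof.* Throughout, $C$ denotes absolute constants. We first bound the least singular value of $\mathcal S$. Let $M_v:\mathcal B_q\to\mathcal B_{2q}$ be multiplication by a random slice $v$. The Fourier coefficients of $v$ are uncorrelated and have variance $1/K$. Hence $\Lambda=\mathbb E\,M_vM_v^*$ is the Fourier multiplier $t(\omega)/K$, where

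$$
t(\omega)=(2q+1-|\omega_1|)(2q+1-|\omega_2|)\ge1.
$$

Let $Y_j:\mathcal B_q\to\mathcal B_{2q}^R$ have blocks $\Lambda^{-1/2}M_{v_{jr}}$. Then $\mathbb E\,Y_jY_j^*=I$. The operator $\mathbb E\,Y_j^*Y_j$ is a Fourier multiplier bounded by

$$
\varsigma^2:=R\sum_{\|\omega\|_\infty\le2q}\frac1{t(\omega)}\le CR\log^2p.
$$

Both spaces have dimension at most $p$, by (4.3). The tail bound for Gaussian matrix series [19, Theorem 1.5] gives

$$
\mathbb P\big(\|Y_j\|^2>u\big)\le2p\,e^{-u/(2\varsigma^2)}.
$$

For $u=CR\log^3p$, integration of this bound shows that $Y_jY_j^*\,1_{\{\|Y_j\|^2\le u\}}$ has mean at least $I/2$. These truncated matrices are independent, positive semidefinite, and bounded by $u$. By the matrix Chernoff bound [19, Theorem 1.1], their sum is at least $NI/4$ except with probability $pe^{-N/(16u)}\le1/p$. Since $\Lambda\succeq I/K$, on this event

$$
\mathcal S\mathcal S^*\succeq\frac{N}{4K}\,I. \tag{4.4}
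$$

Let $P$ be the projector onto $\Phi(\mathcal B_w^R)$. By the Cauchy–Schwarz inequality at each pixel, the noise changes the map in step 1 by at most $\varepsilon\sqrt N$ in operator norm. The best approximation property of singular vectors then gives $\|(I-\widehat P)\Phi\mathcal S\|\le2\varepsilon\sqrt N$. The projectors $P$ and $\widehat P$ have equal rank, so (4.3) and (4.4) yield

$$
\|\widehat P-P\|\le4\varepsilon\sqrt K/s_-. \tag{4.5}
$$

Define $\mathcal Ca=\big((I-P)\chi_\omega a\big)_{\|\omega\|_\infty\le w}$, and define $\widehat{\mathcal C}$ in the same way from $\widehat P$. We claim that

$$
\operatorname{dist}(a,\mathcal M)\le5\,(s_+/s_-)\,\|\mathcal Ca\|. \tag{4.6}
$$

Put $\delta=\|\mathcal Ca\|$ and write $Pa=\Phi h$ with $h\in\mathcal B_w^R$. Then $\|a-\Phi h\|\le\delta$. For $\omega=(w,0)$, the vector $\Phi(\chi_\omega h)$ is within $2\delta$ of $\Phi(\mathcal B_w^R)$. By (4.3), the part of $\chi_\omega h$ outside $\mathcal B_w^R$ has norm at most $2\delta/s_-$. This is the shifted part of $h$ whose frequencies have positive first coordinate. Using all four axis directions, the nonconstant part of $h$ has norm at most $4\delta/s_-$. Hence $\operatorname{dist}(a,\mathcal M)\le\delta+4\delta s_+/s_-$, which proves (4.6).

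Finally, $d_w\le4K$ and (4.5) give $\|\widehat{\mathcal C}-\mathcal C\|\le8K\varepsilon/s_-$. By (4.1), the estimated masks span an $R$-dimensional space on which the norm of $\widehat{\mathcal C}$ is least. Since $\mathcal C$ vanishes on $\mathcal M$, this norm is at most $\|\widehat{\mathcal C}-\mathcal C\|$. Every unit vector $a$ in the estimated span therefore has $\|\mathcal Ca\|\le16K\varepsilon/s_-$, and (4.6) completes the proof. ∎

**Remark 4.4.** Condition (4.3) covers the random binary masks used in CS-LSM. Suppose that the vectors $\phi(i)\in[0,1]^R$ are independent and $\mathbb E\,\phi(i)\phi(i)^\top\succeq c_0I$. One may take $s_+=\sqrt R$. On $\mathcal B_{4q}^R$, the operator $\Phi^*\Phi$ has mean at least $c_0I$ and is a sum of independent terms of norm at most $16RK/p$. The same Chernoff bound gives $s_-=\sqrt{c_0/2}$ with probability at least $1-1/p$ when $c_0p\ge CRK\log p$. We do not claim that the factor $K$ in Theorem 4.3 is optimal.

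## 5. Examples

### 5.1. Models in general position

Suppose that a model samples an analytic family of images $f(\theta,\cdot)$ on a connected domain, and that its $K$ parameter derivatives are linearly independent functions at some $\theta$. Their evaluation determinant at $K$ points is a nonzero analytic function of those points. Assumption 3.1 therefore holds for almost every placement of the pixel centers, including almost every small distortion of a grid.

There are also examples without distortion. If $p$ is prime and the pixels are indexed cyclically, then any symmetric set of $K$ frequencies gives a linear model in general position. This follows from Chebotarev's theorem that all minors of a Fourier matrix of prime order are nonzero [20]. Assumption 3.1 generally fails for compactly supported bases and for $\mathcal B_q$ on an exact square grid. The latter case is covered by Section 4.

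### 5.2. Nuclei with unknown positions

The specimens in [1] consist largely of fluorescent nuclei. We model a slice by $L$ spots with a Lorentzian profile:

$$
\sum_{l=1}^Lc_lh_{y_l},\qquad h_y(x)=\frac1{1+|x-y|^2},\qquad c_l>0,\quad y_l\in\mathbb R^2.
$$

With $\theta=(c_l,c_ly_l)_l$, this is a slice model with $K=3L$. Its tangent space is spanned by the $h_{y_l}$ and their first derivatives, so it depends only on the centers.

**Proposition 5.1.** *Suppose that $g\ge K+R$ and $L_*:=\lfloor g/3\rfloor>L$. For almost every placement of the pixel centers, this model satisfies Assumptions 3.1 and 3.5 with*

$$
k=2\left\lceil\frac{L_*-1}{L_*-L}\right\rceil,
$$

*and all its symmetries are constant vectors. Thus $N_0+k+2$ noiseless shots determine generic masks and slices up to order and $R$ scale factors.*

*Proof.* The partial derivatives of $h_y$ at distinct centers are linearly independent functions. Indeed, the Fourier transform of a relation among them is a nonzero $L^2$ function times an exponential polynomial, which must vanish identically. For generic pixel positions and centers, any fixed finite family of these functions therefore stays independent on every pixel set at least as large as the family. This gives Assumption 3.1 and shows that the model spans $\mathbb R^p$.

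The single-mask condition is the nonvanishing of a minor that is polynomial in the amplitudes and analytic in the centers. One instance suffices, and zero amplitudes are allowed. Fix $L_*$ generic centers. Choose $k/2$ subsets of size $L$ whose intersection is $\{y_1\}$, and give amplitude zero to all spots except the one at $y_1$. The corresponding tangent spaces intersect in the span of $h_{y_1}$ and its first derivatives. A solution $a$ therefore lies in the span of $1$ and the two components of $(x-y_1)h_{y_1}$.

Repeat this with $y_2$. The five functions given by $1$, $(x-y_1)h_{y_1}$, and $(x-y_2)h_{y_2}$ are independent, because the two denominators are distinct irreducible quadratics. They stay independent on $g\ge6$ generic pixels, so $a$ is constant.

Now let $aF(\theta)=F(\sigma(\theta))$ be a symmetry. Near a generic point, $\sigma$ is a local diffeomorphism and $aT_\theta=T_{\sigma(\theta)}$. We may thus take both sets of centers $y,y'$ to be generic. When only the amplitudes in $\theta$ vary, $T_{\sigma(\theta)}$ stays fixed. No center $y'_l$ can then move, since this would put a nonzero second-order derivative of $h_{y'_l}$ in that tangent space. Hence $y'$ depends only on $y$, and $a$ maps $U_y=\operatorname{span}\{h_{y_l}\}$ onto $U_{y'}$.

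When the centers move, the derivative of $U_y$ is a linear map $U_y\to\mathbb R^p/U_y$. Its kernel is spanned by the spots with zero velocity. Multiplication by $a$ carries this kernel to the corresponding kernel for $U_{y'}$. Moving one center at a time shows that $a$ maps each coordinate hyperplane of $U_y$ to one of $U_{y'}$. Taking intersections, it maps each spot to a multiple of a spot.

The reciprocals $1/h_y$, for $y$ in an open set, span $W=\operatorname{span}\{1,x_1,x_2,|x|^2\}$. We conclude that $(1/a)W\subset W$. The space $W$ is in general position on generic pixels, so $a$ is constant by Lemma 3.2. The last claim follows from Theorem 3.9(b). ∎

The number $k$ stays bounded when $RK/p\to\alpha<1$ and $K\to\infty$. Corollary 3.10 therefore gives the threshold (1.1) for this model whenever $R\to\infty$ and $R=o(K)$.

### 5.3. Dimensions of the CS-LSM system

The real data in [1] have $p=404^2$, $R=15$, and ten shots per volume, so $g=10881$. For any linear model in general position with $K=5000$, formula (3.8) gives $N_0=28$. With $28$ generic noiseless shots, the only ambiguity is one $15\times15$ matrix. With $27$ shots, Theorem 3.9(c) gives a solution set of dimension at least $66408$. The minimal number of shots is thus exactly $28$, which is less than three volumes.

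## 6. Conclusion and future work

Reusing the masks makes CS-LSM self-calibrating for generic noiseless data under the assumptions of Section 3. The asymptotic cost of unknown masks is the term $R/N$ in (1.1), for nonlinear as well as linear slice models. For generic band-limited slices and masks, a spectral algorithm comes within a factor of two of the largest compression ratio.

Several questions remain. We do not know an efficient algorithm for two-dimensional band-limited slices between the boundaries $\sqrt\alpha+\sqrt\beta=1$ and $\alpha+\beta=1$, or one with a global guarantee for nonlinear models. Theorem 3.9 gives no bound on noise amplification near the threshold, and we have not tested Algorithm 1 numerically. Finally, models with compactly supported features fall outside Assumption 3.1, and their threshold should depend on the local density of features.
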